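# How Fast Must the Critic Learn? The Critical Step-Size Ratio for Offline Inverse RL and Dynamic Discrete Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

GLADIUS (Kang, Yoganarasimhan and Jain, 2025) estimates a dynamic discrete choice model by alternating gradient steps on a $Q$-function and on an auxiliary regression, which we call the critic. The algorithm is stated with one step size for both, whereas the available theory asks the critic to be faster by the square of a condition number. We determine the ratio that is needed when the critic shares its features with the anchor head of $Q$. For stationary expert data with discount factor $\beta$, the critical ratio is exactly
$$\kappa_c=1+\frac{1}{2+\sqrt{6-4\beta^2}}\in(1.22,\,1.30).$$
Above $\kappa_c$, the true $Q^*$ is locally stable in every realizable, identified model, however ill-conditioned the features are. Below $\kappa_c$, it is unstable in a bus engine model with full-rank features. In particular, equal step sizes can fail. The proof uses an energy whose rate of change does not involve the conditioning of the features. With a suitably weighted Bellman term, the same energy gives global convergence of the stochastic algorithm without any Jacobian conditioning. Examples show that neither the feature sharing nor the restriction on the weight can be dropped.

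## 1 Introduction

Offline maximum-entropy inverse reinforcement learning (IRL) and dynamic discrete choice (DDC) estimation both recover a reward from logged decisions. Kang, Yoganarasimhan and Jain (2025), henceforth KYJ, do so by minimizing a negative log-likelihood plus the squared Bellman error at an anchor action. A squared Bellman error cannot be estimated from one transition without bias, so they subtract a variance estimate supplied by a critic $\zeta$. Their algorithm, GLADIUS, alternates one gradient step on $\zeta$ with one on $Q$. A main motivation is to avoid the instability of temporal-difference (TD) methods.

KYJ prove a Polyak–Łojasiewicz (PL) inequality for the objective in which the critic has been optimized out. In the algorithm, however, the critic lags behind $Q$. Their Algorithm 1 gives the two the same step size. The later analysis of Kang and Jang (2025) uses the ratio $1+(L/\rho)^2$, where $L$ is a smoothness constant and $\rho$ is the critic's PL constant. The quotient $L/\rho$ is at least the condition number of the critic's Gram matrix, which can be enormous for rich features. For general minimax problems, dependence on $L/\rho$ is unavoidable (Li et al., 2022; Ha, 2026). We therefore ask:

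> *How much faster than $Q$ must the critic of GLADIUS learn, and must the answer depend on conditioning?*

**Our contributions.** We study critics that use the same features as the anchor head of $Q$. This covers linear heads on a common representation, as well as the wide limit of two networks with the same architecture.

- We find the exact critical ratio (Theorem 3). It depends on neither the state space, the transitions, the expert policy nor the features. For the KYJ objective it is larger than one and smaller than $1.3$.
- We give a data set of 256 transitions with full-rank features on which the small-step limit of equal-step GLADIUS converges from almost no initialization (Section 6).
- We prove global convergence for a weighted objective, with a ratio that is free of dimension and conditioning (Theorem 5). The ratio also suffices for wide networks (Corollary 6).
- We show that one additional critic feature can cause instability at any given ratio (Proposition 4), and that our restriction on the weight has the right order (Proposition 7).

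Section 2 reviews earlier work and Section 3 gives the set-up. Section 4 introduces the energy, Section 5 states the guarantees and Section 6 works out the example. Proofs are in Appendix A.

## 2 Related works

Table 1 compares the known ratios. The earlier results allow an arbitrary parametrization of the maximizing player, while ours use shared features.

| Analysis | Problem | Step-size ratio | Scope |
|---|---|---|---|
| Li et al. (2022) | general, strongly concave inner problem | order $L/\rho$, necessary and sufficient | local |
| Ha (2026) | general, PL inner problem | order $(L/\rho)^2$, necessary | global |
| Kang and Jang (2025) | soft Bellman residual | $1+(L/\rho)^2$, sufficient | global, under PL |
| **Theorem 3** | KYJ objective | $\kappa_c<1.3$, sharp | local |
| **Theorem 5** | KYJ objective with Bellman weight $\lambda\le1/\log(1/\underline\pi)$ | $1+10/\sqrt{\lambda\underline\pi}$, sufficient | global, no PL |

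*Table 1. Here $\underline\pi$ is the smallest expert choice probability. In the convention of the first three rows, our ratios are to be divided by $\beta^2$.*

### 2.1 Bellman residual minimization literature

The variance-corrected objective goes back to Antos et al. (2008). Dai et al. (2018) prove convergence to stationary points for its entropy-regularized version. KYJ add the likelihood term and obtain convergence from the two-sided PL theorem of Yang et al. (2020). Kang and Jang (2025) need PL only for the critic and for the profiled objective, together with quadratic growth. Lee and Yang (2026) study descent on the Bellman residual itself, and van der Laan et al. (2025) replace joint optimization by classification followed by regressions.

We borrow several ideas. Parametrizing the dual variable by the Bellman residual underlies gradient TD (Sutton et al., 2009; Liu et al., 2015). GLADIUS takes its steps in different coordinates, and this changes the dynamics. Our unstable examples use features that grow along transitions, as in the classical divergence examples for off-policy TD (Baird, 1995; Tsitsiklis and Van Roy, 1997). Using the occupancy flow to offset a next-state log-sum-exp against a current-state one is in the spirit of Garg et al. (2021).

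### 2.2 Minimax optimization literature

Fiez and Ratliff (2020) show that every strict local minimax point is stable above some finite, instance-dependent ratio. Li et al. (2022) show that the worst-case ratio is of order $L/\rho$. Ha (2026) proves a quadratic lower bound when the inner problem is only PL. We show that the structure of GLADIUS removes this dependence.

## 3 Problem set-up and backgrounds

### 3.1 Model

Consider an MDP $(\mathcal S,\mathcal A,P,\nu_0,r,\beta)$ with a measurable state space, $2\le|\mathcal A|<\infty$, bounded rewards and $\beta\in(0,1)$. We label actions so that the anchor is action $0$ in every state. Its reward $r(s,0)$ is known. Let
$$V_Q(s)=\log\sum_a e^{Q(s,a)},\qquad p_Q(a\mid s)=e^{Q(s,a)-V_Q(s)}.$$
Let $Q^*$ solve $Q^*=r+\beta PV^*$, where $V^*=V_{Q^*}$. The expert plays $\pi=p_{Q^*}$, and $\underline\pi=\inf_{s,a}\pi(a\mid s)$ is positive.

Transitions are drawn as $s\sim d$, $a\sim\pi(\cdot\mid s)$, $s'\sim P(\cdot\mid s,a)$, where
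$$d=(1-\gamma)\nu_0+\gamma\,dP_\pi,\qquad\gamma\in[\beta,1].$$
The choice $\gamma=1$ gives stationary data and $\gamma=\beta$ gives the discounted occupancy. Write
$$\bar\beta=\beta/\sqrt\gamma<1,\quad I=\mathbf 1_{a=0},\quad P_0g(s)=\mathbb E[g(s')\mid s,0],\quad\langle g_1,g_2\rangle_A=\mathbb E[Ig_1(s)g_2(s)].$$
As in KYJ's overlap lemma, $\mathbb E[Ig(s')]\le\gamma^{-1}\mathbb E[g(s)]$ for $g\ge0$. Hence, for every bounded $g$,
$$\beta\,\mathbb E\big[I|g(s')|\big]\le\mathbb E|g(s)|,\qquad\beta\|P_0g\|_A\le\bar\beta\,\big(\mathbb E\,g(s)^2\big)^{1/2}.\tag{1}$$

### 3.2 GLADIUS and its step-size ratio

For a parametrized $Q_\theta$, let
$$\ell=-\log p_\theta(a\mid s),\qquad\delta=Q_\theta(s,0)-r(s,0)-\beta V_\theta(s'),\qquad b_\theta(s)=\mathbb E[\delta\mid s,0].$$
Given a weight $\lambda>0$, the risk is $\mathcal R(\theta)=\mathbb E\ell+\lambda\|b_\theta\|_A^2$. The minimax objective is $F=\mathbb Ef$, where
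$$f(\theta,\omega)=\ell+\lambda I\big\{\delta^2-\beta^2\big(V_\theta(s')-\zeta_\omega(s)\big)^2\big\}.$$
GLADIUS with step sizes $\tau_t$ and **ratio** $\kappa>0$ is
$$\omega_{t+1}=\omega_t-\kappa\tau_t\,\nabla_\omega\big[\lambda I\big(V_{\theta_t}(s')-\zeta_{\omega_t}(s)\big)^2\big],\qquad\theta_{t+1}=\theta_t-\tau_t\nabla_\theta f(\theta_t,\omega_{t+1}).\tag{2}$$
Each term is averaged over a minibatch drawn independently of the past. The minibatches within an iteration may coincide.

KYJ's Algorithm 1 is the case $\lambda=\kappa=1$. They also fit the critic at the other actions in order to report $\hat r=Q-\beta\zeta$. With separate parameters those regressions do not feed back into (2), so we omit them.

### 3.3 Parametrization

**Assumption 1 (Shared features).** For $\theta=(\theta^A,\theta^N)$ and fixed offsets $Q^\circ,\zeta^\circ$,
$$Q_\theta(s,0)=Q^\circ(s,0)+\theta^A\cdot\psi(s),\qquad\zeta_\omega(s)=\zeta^\circ(s)+\omega\cdot\psi(s),$$
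$$Q_\theta(s,a)=Q^\circ(s,a)+\theta^N\cdot\varphi(s,a)\quad(a\ne0).$$
The features $\psi$ and $\varphi$ are finite-dimensional and have norm at most one.

Parameter directions orthogonal to almost all feature vectors never move. We delete them, so that the coordinates of each feature map are linearly independent under the data distribution. Multiplying all features by one constant is equivalent to rescaling the step sizes, so we ignore the norm bound in examples.

**Assumption 2 (Realizability).** There is $(\theta^*,\omega^*)$ with $Q_{\theta^*}=Q^*$ and $\zeta_{\omega^*}=P_0V^*$.

**Assumption 3 (Identification).** If $p_\theta=\pi$ almost everywhere and $\mathbb E[I\psi(s)b_\theta(s)]=0$, then $\theta=\theta^*$.

Assumption 3 says that $\theta^*$ is the only global minimizer of $\max_\omega F$.

We call the features **full-rank** if $\mathcal S$ is finite, $d>0$, and the features span all functions on their domains. This is KYJ's Jacobian condition for linear models. It implies Assumption 2. It also implies Assumption 3, because $c=V_\theta-V^*$ would then satisfy $c=\beta P_0c$ and hence vanish.

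Put $x=\theta-\theta^*$, $y=\beta(\omega-\omega^*)$ and $z=(x,y)$. The small-step limit of (2) is the **mean flow**
$$\dot x=-\nabla_xF,\qquad\dot y=\kappa\nabla_yF,\qquad\text{written }\dot z=-v(z).\tag{3}$$
We say that the truth is *stable* if every eigenvalue of $-Dv(0)$ has negative real part, and *unstable* if some eigenvalue has positive real part. The full-batch version of (2) with constant step $\tau$ has Jacobian $\mathrm{Id}-\tau Dv(0)+O(\tau^2)$. It therefore inherits either property for all small $\tau$.

## 4 An energy function for GLADIUS

### 4.1 Why ratio one is special

The key variable is the error of the reward estimate at the anchor:
$$h(s)=Q_\theta(s,0)-\beta\zeta_\omega(s)-r(s,0)=w\cdot\psi(s),\qquad w=x^A-y.$$
Since $\delta-h=\beta(\zeta_\omega(s)-V_\theta(s'))$, we have $f=\ell+\lambda I(2h\delta-h^2)$. Define
$$g=(g^A,g^N)=\mathbb E[\nabla_\theta\ell+2\lambda Ih\nabla_\theta\delta],\qquad e=\mathbb E[I(\delta-h)\psi(s)].$$
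Then (3) reads
$$\dot x^A=-g^A-2\lambda e,\qquad\dot x^N=-g^N,\qquad\dot y=-2\lambda\kappa e.\tag{4}$$

For intuition, consider a simpler model in which the policy is known: $Q_\theta(s,a)=Q^*(s,a)+x\cdot\psi(s)$ for every $a$, with $w=x-y$. Let
$$\Sigma=\mathbb E[I\psi(s)\psi(s)^\top],\qquad\mathbf A=\mathbb E\big[I\psi(s)(\psi(s)-\beta\psi(s'))^\top\big].$$
The matrix $\mathbf A$ governs semi-gradient TD for the policy that always plays the anchor. After rescaling time by $2\lambda$, the same calculation gives
$$\dot w=-\mathbf A^\top w+(\kappa-1)(\mathbf Ax-\Sigma w),\qquad\dot x=-\mathbf Ax+(\Sigma-\mathbf A^\top)w.$$
At $\kappa=1$ this system is block triangular, and its eigenvalues are those of $-\mathbf A$, each counted twice. In this model, *equal-step GLADIUS is stable exactly when off-policy TD is*. For general $\kappa$, eliminating $x$ gives
$$\ddot w+\big[(\kappa-1)\Sigma+\mathbf A+\mathbf A^\top\big]\dot w+\kappa\mathbf A\mathbf A^\top w=0.$$
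This is a damped oscillator, as in the heavy-ball method (Polyak, 1964). Its friction is positive when $(\kappa+1)\|h\|_A^2>2\beta\langle h,P_0h\rangle_A$ for nonzero $h$ in the span of $\psi$. That condition concerns functions and does not depend on the basis used to represent them.

### 4.2 The energy identity

The oscillator suggests an energy for the full nonlinear model. For $\kappa>1$, put $m=1/(\kappa-1)$ and
$$\mathcal E(z)=m\kappa\|x^A-y/\kappa\|^2+m\|x^A-y\|^2+\|x^N\|^2.$$
This is equivalent to $\|z\|^2$, with constants depending only on $\kappa$. Let
$$K=\mathrm{KL}(p_\theta\|\pi),\qquad K'=\mathrm{KL}(\pi\|p_\theta),\qquad\mathcal J=\mathbb E[K(s)+K'(s)],$$
and let $p_0(s)$ and $\pi_0(s)$ be the anchor probabilities under $p_\theta$ and $\pi$.

**Lemma 1 (Energy identity).** *Under Assumptions 1 and 2, $\frac12\nabla\mathcal E\cdot v=\mathcal D$, where*
$$\mathcal D=\mathcal J+2\lambda(1+2m)\|h\|_A^2-2\lambda\beta\langle h,P_0K\rangle_A+2m\,\mathbb E[(p_0-\pi_0)h]-4\lambda m\beta\langle h,P_0(p_0h)\rangle_A.$$

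Thus $\dot{\mathcal E}=-2\mathcal D$ along the flow, and the features enter $\mathcal D$ only through the functions $p_\theta$ and $h$. Define the **critical ratio**
$$\kappa_c=1+\frac1{m_c},\qquad m_c=2\lambda+\sqrt{2\lambda+4\lambda^2(1-\bar\beta^2)}.\tag{5}$$

**Lemma 2 (Dissipation).** *Suppose Assumptions 1 and 2 hold.*

*(a) If $\kappa>\kappa_c$, there are $c_0,r_0>0$, depending only on $(\kappa,\lambda,\bar\beta)$, such that $\mathcal D\ge c_0(\mathcal J+\|h\|_A^2)$ whenever $\|x\|\le r_0$.*

*(b) If*
$$\lambda\log(1/\underline\pi)\le1\qquad\text{and}\qquad\kappa\ge1+\frac{10}{\sqrt{\lambda\underline\pi}},\tag{6}$$
*then $\mathcal D\ge\frac1{10}(\mathcal J+\lambda\|h\|_A^2)$ for all $z$.*

## 5 Theoretical guarantees for GLADIUS

### 5.1 The critical ratio

**Theorem 3 (Sharp threshold).** *Fix $\beta$, $\gamma$ and $\lambda$, and let $\kappa_c$ be as in (5).*

*(a) If $\kappa>\kappa_c$, the truth is stable in every instance satisfying Assumptions 1–3. The mean flow converges to it from every $z$ with $\|z\|\le r_1$, where $r_1>0$ depends only on $(\kappa,\lambda,\bar\beta)$.*

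*(b) If $0<\kappa<\kappa_c$, there is a two-action bus engine instance with full-rank features satisfying Assumption 1 in which the truth is unstable. In that instance, the initial points from which the mean flow converges form a Lebesgue null set.*

For the KYJ objective, $\lambda=1$ and
$$1.224<1+\frac1{2+\sqrt6}<\kappa_c<2-\frac1{\sqrt2}<1.293.$$
At $\beta=0.95$ with stationary data, $\kappa_c\approx1.282$. The eventual exponential rate in (a) depends on the instance, but the ratio and the radius do not.

One might expect a critic with more features to track $P_0V_\theta$ better and so to be at least as safe. This is false.

**Proposition 4 (One more critic feature can destabilize).** *There is a fixed two-state MDP with the following property. For all $\kappa,\lambda>0$, there are features satisfying Assumptions 1–3 such that the truth is unstable once one further feature is given to the critic alone.*

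In this example the enlarged critic can represent every function, and its kernel dominates that of the anchor head. Neither property can replace Assumption 1.

### 5.2 Global convergence

To account for the critic's capacity, define for $B\ge0$
$$\varepsilon_B(\theta)=\min\big\{\|b_\theta-u\cdot\psi\|_A:\ \|u\|\le B\|\theta-\theta^*\|\big\}.$$
Suppose, as in a linear MDP, that $P_0g=\psi\cdot u_g$ with $\|u_g\|\le B_0\|g\|_\infty$ for all bounded $g$. Then $\varepsilon_B\equiv0$ for $B=1+B_0$.

**Theorem 5 (Global convergence without conditioning).** *Suppose Assumptions 1 and 2 and condition (6) hold. Run (2) from any initial point $z_0$.*

*(a) If Assumption 3 also holds, $\tau_t\le1$, $\sum_t\tau_t=\infty$ and $\sum_t\tau_t^2<\infty$, then $(\theta_t,\omega_t)\to(\theta^*,\omega^*)$ almost surely.*

*(b) There are $c_1,C>0$, depending only on $\kappa$, $\lambda$, $\|V^*\|_\infty$ and $\|z_0\|$, with the following property. For $\tau_t=c_1/\sqrt T$, the average $\bar\theta=\frac1T\sum_{t<T}\theta_t$ satisfies, for every $B\ge0$,*
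$$\mathbb E\sqrt{\mathcal R(\bar\theta)-\mathcal R(\theta^*)}\le C\sqrt{1+B}\;T^{-1/4}+\sqrt\lambda\;\mathbb E\,\varepsilon_B(\bar\theta).$$

Part (b) bounds the population risk using one fresh transition per step. It applies to continuous state spaces and to models with far fewer parameters than states.

**Remark (Equal step sizes).** The two step sizes in (2) are equal when $\kappa\lambda=1$. In that case (6) holds whenever $\lambda\le\underline\pi/121$. So the original updates also become globally convergent if the Bellman term is sufficiently down-weighted.

For a nonlinear model, the *tangent kernel* is $JJ^\top$, where $J$ is the Jacobian of the outputs with respect to the parameters.

**Corollary 6 (Wide networks).** *Let $\mathcal S$ be finite with $d>0$, and assume (6). Fix positive definite matrices $\mathsf K^A,\mathsf K^N$ and a bound on the initial outputs. There are $\epsilon,R>0$ with the following property. Let $Q_\theta$ and $\zeta_\omega$ be $C^2$ models whose tangent kernels are within $\epsilon$ of $\mathsf K^A\oplus\mathsf K^N$ and $\mathsf K^A$, respectively, on the ball of radius $R$ around the initial parameters. Then under the mean flow their outputs converge exponentially to $(Q^*,P_0V^*)$.*

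Consider two smooth networks with the same hidden architecture, where the $Q$-network has one output per action. If their limiting kernel is positive definite, they meet the hypothesis with high probability once they are wide enough (Jacot et al., 2018; Liu et al., 2022). This is the regime that KYJ use. Conditioning then affects the required width, but not the ratio.

The first inequality in (6) has the right order.

**Proposition 7 (Large weights create spurious minima).** *For each $\beta$ there is $C_\beta$ with the following property. If $\Lambda\ge C_\beta\max\{1,1/\lambda\}$, there is a four-state instance with $\underline\pi=1/(1+e^\Lambda)$ that satisfies Assumptions 1–3 and in which $\max_\omega F$ has a non-global local minimizer. With its optimal critic, this point is an equilibrium of (3) for every $\kappa$.*

## 6 A bus engine example

We use a stripped-down version of the model of Rust (1987). The states are mileages $0,\dots,n$, and buses start at $0$. The anchor is *keep*, which moves mileage $j$ to $\min(j+1,n)$. The action *replace* resets it to $0$. The rewards are $\log q$ for keeping and $\log(1-q)$ for replacing. Hence $V^*=0$, and the expert keeps with probability $q$. The data distribution is
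$$d(j)=(1-\gamma q)(\gamma q)^j\quad(j<n),\qquad d(n)=(\gamma q)^n.$$

Take $n=1$, $q=1/16$, $\beta=0.95$ and $\gamma=1$. The data law is then exactly the empirical law of the following 256 transitions.

| | keep | replace |
|---|---|---|
| mileage 0 | 15 | 225 |
| mileage 1 | 1 | 15 |

Give both heads of $Q$ and the critic the same feature $\psi\propto(1,5)$, and set $\lambda=\kappa=1$. In formula (10) of Appendix A.4 we have $\sigma=1$, $\alpha=15/32$ and $\mu=2.375$. The quantity in (10) is therefore
$$-2\cdot\tfrac{15}{32}\cdot1.375+\tfrac{15}{32}+\big(1-\tfrac{2.375}{16}\big)^2\approx-0.095.$$
It is negative, so the truth is unstable. Appending small multiples of the state indicators makes the features full-rank and preserves the instability. As in Theorem 3(b), almost no trajectory then converges. With $\kappa=1.3$ the same instance is stable.

**Remark (The two-sided PL condition).** Fix $\omega=\omega^*$ in this example and add $X\psi$ to both heads of $Q^*$. The objective changes by $\lambda(1-2\mu)X^2\|\psi\|_A^2<0$. So $\theta^*$ is a stationary point of $F(\cdot,\omega^*)$ but not a minimizer, and the two-sided PL condition of Yang et al. (2020) fails. This does not affect KYJ's PL inequality for the profiled objective, or the large-ratio theorem of Kang and Jang (2025).

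## 7 Conclusion

With shared features, the critic of GLADIUS must learn faster than $Q$ to guarantee local stability, and thirty percent faster is always enough. Global convergence also holds at a ratio free of conditioning, provided the Bellman weight is at most $1/\log(1/\underline\pi)$.

We have not determined the sharp global ratio. The factor $\lambda^{-1/2}$ in (6) is necessary as $\lambda\to0$, by (5). We do not know whether the factor $\underline\pi^{-1/2}$ is.

## Appendix A Technical proofs

Write $\Delta=Q_\theta-Q^*$, $\Delta_a=\Delta(\cdot,a)$ and $c=V_\theta-V^*$. Then $|\Delta|\le\|x\|$, $|c|\le\|x\|$ and $\Delta=c+\log(p_\theta/\pi)$. Consequently
$$b_\theta=\Delta_0-\beta P_0c,\qquad\sum_ap_\theta(a\mid\cdot)\Delta_a=c+K,\qquad\sum_a\pi(a\mid\cdot)\Delta_a=c-K'.\tag{7}$$
The field $v$ is smooth and grows at most linearly, so the flow exists for all time.

### A.1 Proof of Lemma 1

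Let $\tilde w=x^A-y/\kappa$, so that $m\kappa\tilde w=x^A+mw$. By (4),
$$\dot{\tilde w}=-g^A,\qquad\dot w=-g^A+\frac{2\lambda}{m}e.$$
Therefore
$$-\tfrac12\dot{\mathcal E}=x\cdot g-2\lambda\,w\cdot e+2m\,w\cdot g^A.$$

The derivative of $\mathbb E\ell$ in direction $x$ is $\mathbb E\sum_a(p_\theta-\pi)(a\mid s)\Delta_a(s)=\mathcal J$. By (7), $x\cdot\nabla_\theta\delta=\Delta_0(s)-\beta(c+K)(s')$. Hence
$$x\cdot g=\mathcal J+2\lambda\langle h,b_\theta\rangle_A-2\lambda\beta\langle h,P_0K\rangle_A,\qquad w\cdot e=\langle h,b_\theta\rangle_A-\|h\|_A^2.$$
Moving $\theta^A$ in direction $w$ changes only the anchor head, at rate $h$. Hence
$$w\cdot g^A=\mathbb E[(p_0-\pi_0)h]+2\lambda\|h\|_A^2-2\lambda\beta\langle h,P_0(p_0h)\rangle_A.$$
On substitution the terms containing $b_\theta$ cancel, and $\mathcal D$ remains. ∎

### A.2 Proof of Lemma 2

If $\|h\|_A=0$, then $\mathcal D=\mathcal J$ and there is nothing to prove. Otherwise define $\xi\in[0,1]$ and $M\ge1$ by
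$$\xi^2=\frac{\mathbb E[\pi_0^2h^2]}{\|h\|_A^2},\qquad M=\sup_{s,a}\frac{p_\theta(a\mid s)}{\pi(a\mid s)}.$$
We bound the three terms of $\mathcal D$ that have no definite sign.

First, $0\le K\le\log M$, so $\mathbb EK^2\le\mathcal J\log M$. By (1),
$$\beta|\langle h,P_0K\rangle_A|\le\bar\beta\sqrt{\mathcal J\log M}\,\|h\|_A.$$

Second, data processing and the mean value theorem give
$$K+K'\ge(p_0-\pi_0)(\operatorname{logit}p_0-\operatorname{logit}\pi_0)=\frac{(p_0-\pi_0)^2}{\tilde p(1-\tilde p)}$$
for some $\tilde p$ between $p_0$ and $\pi_0$. One of the ratios $\tilde p/\pi_0$ and $(1-\tilde p)/(1-\pi_0)$ is at most $1$, and the other is at most $M$. Thus $(p_0-\pi_0)^2\le M\pi_0(1-\pi_0)(K+K')$. By Cauchy–Schwarz,
$$|\mathbb E[(p_0-\pi_0)h]|\le\sqrt{M(1-\xi^2)\mathcal J}\,\|h\|_A.$$

Third, $p_0^2\le\min\{M^2\pi_0^2,M\pi_0\}$. By (1),
$$\beta|\langle h,P_0(p_0h)\rangle_A|\le\bar\beta\min\{M\xi,\sqrt M\}\,\|h\|_A^2.$$

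Together these give
$$\mathcal D\ge\mathcal J-2\Big[\lambda\bar\beta\sqrt{\log M}+m\sqrt{M(1-\xi^2)}\Big]\sqrt{\mathcal J}\,\|h\|_A+2\lambda\Big[1+2m-2m\bar\beta\min\{M\xi,\sqrt M\}\Big]\|h\|_A^2.\tag{8}$$

**(a)** The right side of (8) is a quadratic form in $(\sqrt{\mathcal J},\|h\|_A)$. At $M=1$ its determinant is
$$\begin{aligned}\mathsf d(m,\xi)&=2\lambda+4\lambda m(1-\bar\beta\xi)-m^2(1-\xi^2)\\&=2\lambda+4\lambda^2(1-\bar\beta^2)-(m-2\lambda)^2+(m\xi-2\lambda\bar\beta)^2.\end{aligned}$$
The second line gives $\mathsf d(m_c,\xi)\ge0$. The first shows that $\mathsf d$ is concave in $m$, with $\mathsf d(0,\xi)=2\lambda$. Hence $\mathsf d(m,\xi)\ge2\lambda(1-m/m_c)>0$ for $m<m_c$, that is, for $\kappa>\kappa_c$.

The coefficients in (8) are continuous in $(M,\xi)$ and $\xi$ ranges over a compact set. So the form is uniformly positive definite for $M\le M_0$, where $M_0>1$ depends only on $(\kappa,\lambda,\bar\beta)$. Since $M\le e^{2\|x\|}$, we may take $r_0=\frac12\log M_0$.

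**(b)** We always have $M\le1/\underline\pi$. By (6), $\lambda\log M\le1$ and $m\sqrt M\le\sqrt\lambda/10$. Also $\underline\pi\le1/2$, so $\sqrt\lambda\le(\log2)^{-1/2}<1.25$. With $H=\sqrt\lambda\|h\|_A$, inequality (8) gives
$$\mathcal D\ge\mathcal J-2.2\sqrt{\mathcal J}H+1.5H^2\ge0.1\,(\mathcal J+H^2).$$
The last step holds because $0.9\cdot1.4\ge1.1^2$. ∎

### A.3 Proof of Theorem 3(a)

We use LaSalle's invariance principle: if $\dot{\mathcal E}\le0$ on a compact forward-invariant set, every trajectory in that set approaches the largest invariant subset of $\{\dot{\mathcal E}=0\}$.

**Lemma 8.** *Suppose Assumptions 1–3 hold, $\kappa>1$, and $\mathcal D\ge c_0(\mathcal J+\|h\|_A^2)$ on $\{\mathcal E\le E_0\}$ for some $c_0,E_0>0$. Then every trajectory starting in this set converges to $0$, and the truth is stable.*

*Proof.* By Lemma 1 the set is forward invariant, and it is compact. Within it, $\mathcal D=0$ forces $z$ into the linear subspace
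$$\mathcal N=\{z:\ w=0\text{ and }\Delta(s,\cdot)\text{ is constant for almost every }s\}.$$
On $\mathcal N$ we have $p_\theta=\pi$ and $h=0$, so $g=0$. Along a trajectory contained in $\mathcal N$ we also have $0=\dot w=2\lambda e/m$. Thus $\mathbb E[I\psi b_\theta]=0$. Assumption 3 gives $x=0$, and then $y=0$. LaSalle's principle proves convergence.

For stability, apply the hypothesis at $\epsilon z$, divide by $\epsilon^2$ and let $\epsilon\to0$. For every $z$ this gives
$$\tfrac12\nabla\mathcal E(z)\cdot Dv(0)z\ge c_0\big(\mathbb E\operatorname{Var}_{a\sim\pi(\cdot\mid s)}\Delta(s,a)+\|h\|_A^2\big).$$
The right side vanishes exactly on $\mathcal N$. On $\mathcal N$ the field $v$ is linear, because $g=0$ and $e=\mathbb E[I\psi(s)(\Delta_0(s)-\beta\Delta_0(s'))]$. A trajectory of the linearized flow inside $\mathcal N$ is therefore a trajectory of (3), and so is zero. By LaSalle's principle, all trajectories of the linearized flow tend to zero. Hence every eigenvalue of $-Dv(0)$ has negative real part. ∎

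Theorem 3(a) follows from Lemmas 2(a) and 8. Choose $E_0$ so that $\{\mathcal E\le E_0\}\subset\{\|x\|\le r_0\}$, and choose $r_1$ so that this sublevel set contains the ball of radius $r_1$. ∎

### A.4 Proof of Theorem 3(b)

For a real square matrix $\mathsf M$, let $\operatorname{tr}_k\mathsf M$ be the sum of its principal $k\times k$ minors. These numbers are the coefficients of $\det(X\,\mathrm{Id}+\mathsf M)$. If all eigenvalues of $\mathsf M$ have nonnegative real part, that polynomial is a product of linear and quadratic factors with nonnegative coefficients. So the truth is unstable whenever $\operatorname{tr}_kDv(0)<0$ for some $k$.

**Step 1: the linearization.** Consider the bus model of Section 6, with offsets equal to the truth. Up to a constant,
$$F=\mathbb EK'+2\lambda\langle h,b_\theta\rangle_A-\lambda\|h\|_A^2.$$
To leading order, $\mathbb EK'=\frac{1-q}2\|\Delta_0-\Delta_1\|_A^2$ and $c=q\Delta_0+(1-q)\Delta_1$. Put $\alpha=(1-q)/(2\lambda)$ and $\mathcal B=\mathrm{Id}-\beta P_0$. The quadratic part of $F/(2\lambda)$ is
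$$G=\tfrac\alpha2\|\Delta_0-\Delta_1\|_A^2+\langle h,\mathcal B\Delta_0\rangle_A+(1-q)\beta\langle h,P_0(\Delta_0-\Delta_1)\rangle_A-\tfrac12\|h\|_A^2.\tag{9}$$

Take a scalar feature $\psi$ with $\|\psi\|_A=1$. Let $\varphi=\sqrt\sigma\,\psi$ and $\mu=\beta\langle\psi,P_0\psi\rangle_A$. Use the coordinates $(X,N,Y)$ defined by $\Delta_0=X\psi$, $\Delta_1=N\psi$ and $h=(X-Y)\psi$. With $a_0=1-q\mu$ and $a_1=(1-q)\mu$, the matrix $Dv(0)/(2\lambda)$ is similar to
$$\mathsf M=\begin{pmatrix}1&&\\&\sigma&\\&&-\kappa\end{pmatrix}\begin{pmatrix}\alpha+2a_0-1&-\alpha-a_1&1-a_0\\-\alpha-a_1&\alpha&a_1\\1-a_0&a_1&-1\end{pmatrix}.$$
Its principal $2\times2$ minors are $\sigma[2\alpha(1-\mu)-\alpha-a_1^2]$, $\sigma\kappa(\alpha+a_1^2)$ and $\kappa(\alpha+a_0^2)$. Therefore
$$\operatorname{tr}_2\mathsf M=\sigma\Big[(\kappa-1)\big(\alpha+(1-q)^2\mu^2\big)-2\alpha(\mu-1)\Big]+\kappa\big[\alpha+(1-q\mu)^2\big].\tag{10}$$

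**Step 2: the extremal instance.** Set
$$\mu_*=\frac{m_c}{2\lambda}>1,\qquad q=\frac{\bar\beta^2}{\mu_*^2},\qquad\psi(j)\propto(\gamma q)^{-j/2}.$$
As $n\to\infty$,
$$\mu=\beta\,\frac{n(1-\gamma q)(\gamma q)^{-1/2}+1}{n(1-\gamma q)+1}\longrightarrow\frac{\bar\beta}{\sqrt q}=\mu_*.$$
By (5), $\frac1{2\lambda}-\bar\beta^2=\mu_*^2-2\mu_*$. So the first bracket in (10), divided by $1-q$, converges to
$$(\kappa-1)\Big(\frac1{2\lambda}+\mu_*^2-\bar\beta^2\Big)-\frac{\mu_*-1}\lambda=\frac{\mu_*-1}\lambda\big[(\kappa-1)m_c-1\big].$$
This is negative exactly when $\kappa<\kappa_c$. Taking first $n$ and then $\sigma$ large gives $\operatorname{tr}_2\mathsf M<0$.

**Step 3: full rank.** Append $\epsilon$ times the state indicators to both $\psi$ and $\varphi$. As $\epsilon\to0$, the new $Dv(0)$ converges to the old one padded with zeros. The unstable eigenvalue therefore persists for small $\epsilon>0$. Deleting the directions that never move removes only zero eigenvalues. The features are now full-rank, and the offsets can be absorbed into the parameters.

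**Step 4: almost no trajectory converges.** At an equilibrium, $e=0$ and $g=0$. Test $g$ against the direction that adds a state function $\eta$ to both heads. This gives $\langle h,\mathcal B\eta\rangle_A=0$ for every $\eta$. Since $\mathcal B$ is invertible, $h=0$. Then $g=0$ gives $p_\theta=\pi$, and Assumption 3 gives $z=0$. So a convergent trajectory must converge to $0$.

By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the orbits of the time-one map that remain near an unstable fixed point lie in a $C^1$ submanifold of positive codimension. Every initial point whose trajectory converges to $0$ lies in one of countably many diffeomorphic preimages of that submanifold. Their union is a null set. ∎

### A.5 Proof of Proposition 4

Use the two-state model of Section 6, with offsets equal to the truth. A constant feature has $\mu=0.95$, and $\psi\propto(1,5)$ has $\mu=2.375$. By continuity, for every small $\epsilon>0$ there is a $\psi$ with $\|\psi\|_A=1$ and $\langle\psi,\mathcal B\psi\rangle_A=1-\mu=-\epsilon$. Let $\varphi=\sqrt\sigma\,\psi$. Assumption 3 holds because $\epsilon\ne0$.

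Define
$$\chi=\psi+\epsilon\,\frac{\mathcal B\psi}{\|\mathcal B\psi\|_A^2}.$$
Then $\langle\chi,\mathcal B\psi\rangle_A=0$. Since $\mathcal B$ is a fixed invertible matrix, $\|\chi-\psi\|_A=O(\epsilon)$. Give the critic the additional feature $\sqrt\sigma\,\chi$, so that $h=(X-Y)\psi-U\chi$. In the coordinates $(X,N,Y,U)$, the matrix $Dv(0)/(2\lambda)$ is similar to $\mathsf M=\operatorname{diag}(1,\sigma,-\kappa,-\kappa\sigma)\nabla^2G$, with $G$ as in (9).

Put $W=X-Y$, $N'=X-N$ and $U'=W-U$. Then $h=W(\psi-\chi)+U'\chi$, and
$$G=-\epsilon XW+\Big[\tfrac\alpha2N'^2+(1-q)\beta N'\langle h,P_0\psi\rangle_A-\tfrac12\|h\|_A^2\Big].$$
The Hessian in $(N',U')$ has bounded entries and determinant $-D_0$, where $D_0\ge\alpha\|\chi\|_A^2$ is bounded away from zero. The bracket depends on $W$ only through $W(\psi-\chi)$. Hence the stationary value of $G$ over $(N,U)$ is
$$\tilde G(X,Y)=-\epsilon XW-\tfrac\varrho2W^2,\qquad\varrho=O(\epsilon^2).$$

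Only the principal $3\times3$ minors containing both $N$ and $U$ have order $\sigma^2$. By the Schur complement formula,
$$\operatorname{tr}_3\mathsf M=\kappa\sigma^2D_0\big(\tilde G_{XX}-\kappa\tilde G_{YY}\big)+O(\sigma)=\kappa\sigma^2D_0\big((\kappa-1)\varrho-2\epsilon\big)+O(\sigma).$$
This is negative if we take first $\epsilon$ small and then $\sigma$ large. ∎

### A.6 Proof of Theorem 5

**Step 1: one iteration.** Let $\hat v_t$ and $\hat e_t$ be the minibatch versions of $v(z_t)$ and $e_t=e(z_t)$. They are conditionally unbiased. For each sample,
$$\|\nabla_\theta\ell\|\le2,\qquad\|\nabla_\theta\delta\|\le2,\qquad|h|\le2\|z\|,\qquad|\delta-h|\le2\|z\|+2\|V^*\|_\infty.$$
Moreover, $\nabla_\theta f=\nabla_\theta\ell+2\lambda I[\delta\,(\psi,0)-\beta h\nabla_\theta V_\theta(s')]$ is $2\lambda$-Lipschitz in $y$. Using the updated critic in (2) therefore produces only a second-order correction:
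$$z_{t+1}=z_t-\tau_t\hat v_t+\tau_t^2\iota_t,\qquad\|\hat v_t\|+\|\hat e_t\|+\|\iota_t\|\le C(1+\|z_t\|).$$
Expand the quadratic form $\mathcal E$ and use Lemma 1. For $\tau_t\le1$,
$$\mathbb E[\mathcal E(z_{t+1})\mid\text{past}]\le\mathcal E(z_t)-2\tau_t\mathcal D(z_t)+C_0\tau_t^2\big(1+\mathcal E(z_t)\big),\tag{11}$$
where $C_0\ge1$ depends only on $\kappa$, $\lambda$ and $\|V^*\|_\infty$. By Lemma 2(b), $\mathcal D\ge0$.

**Step 2: part (a).** The theorem of Robbins and Siegmund (1971) states that a nonnegative adapted sequence with $\mathbb E[U_{t+1}\mid\text{past}]\le(1+a_t)U_t$, $a_t\ge0$ and $\sum_ta_t<\infty$ converges almost surely. Apply it to $1+\mathcal E(z_t)$. Almost surely, $\mathcal E(z_t)$ has a finite limit $\mathcal E_\infty$ and the iterates are bounded.

The martingale $\sum_t\tau_t(\hat v_t-v(z_t))$ then has finite predictable quadratic variation, so it converges almost surely. The series $\sum_t\tau_t^2\iota_t$ also converges. We now use the ODE method (Borkar, 2008). Let $z_{t_j}\to z_\infty$ along a subsequence, and interpolate the iterates after $t_j$ on the time scale $\sum\tau_t$. Since the tails of both series vanish and $v$ is locally Lipschitz, Gronwall's inequality shows that these paths converge, uniformly on compact time intervals, to the trajectory of (3) from $z_\infty$.

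The energy equals $\mathcal E_\infty$ all along that trajectory. By Lemmas 2(b) and 8, the trajectory tends to $0$. Hence $\mathcal E_\infty=0$.

**Step 3: averages.** Take $\tau=(C_0T)^{-1/2}$, and let bars denote averages over $t<T$. By (11),
$$1+\mathbb E\mathcal E(z_t)\le(1+1/T)^T(1+\mathcal E(z_0))\le3(1+\mathcal E(z_0))\qquad(t\le T).$$
In particular, $\mathbb E\|\bar\theta-\theta^*\|\le C$. Summing (11) gives $\mathbb E\bar{\mathcal D}\le C/\sqrt T$.

The critic update telescopes to $y_T-y_0=-2\lambda\kappa\tau\sum_{t<T}\hat e_t$. The differences $\hat e_t-e_t$ are martingale increments with bounded second moments. Therefore
$$\mathbb E\|\bar e\|\le\frac{\mathbb E\|y_T-y_0\|}{2\lambda\kappa\tau T}+\frac1T\Big(\sum_{t<T}\mathbb E\|\hat e_t-e_t\|^2\Big)^{1/2}\le\frac C{\sqrt T}.$$

**Step 4: part (b).** By (7), $V_\theta-K'_\theta$ is affine in $\theta$. Since $V_\theta$ is convex in $\theta$,
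$$\Gamma:=\overline{V_{\theta_t}}-V_{\bar\theta}=\overline{K'_{\theta_t}}-K'_{\bar\theta}\qquad\text{satisfies}\qquad0\le\Gamma\le\overline{K'_{\theta_t}}.$$
In particular, the excess negative log-likelihood of $\bar\theta$ is at most $\bar{\mathcal J}$.

We also have $b_{\bar\theta}=\overline{b_{\theta_t}}+\beta P_0\Gamma$. For any vector $u$, the definition of $e$ and the first inequality in (1) give
$$\langle u\cdot\psi,b_{\bar\theta}\rangle_A\le\langle u\cdot\psi,\bar h\rangle_A+\|u\|\big(\|\bar e\|+\bar{\mathcal J}\big).$$
It follows that
$$\|b_{\bar\theta}\|_A^2-\|b_{\bar\theta}-u\cdot\psi\|_A^2=2\langle u\cdot\psi,b_{\bar\theta}\rangle_A-\|u\cdot\psi\|_A^2\le\|\bar h\|_A^2+2\|u\|\big(\|\bar e\|+\bar{\mathcal J}\big).$$

Put $Z=(1+2\lambda)(10\bar{\mathcal D}+\|\bar e\|)$, so that $\mathbb EZ\le C/\sqrt T$. By Jensen's inequality and Lemma 2(b), on every sample path and for every $u$,
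$$\mathcal R(\bar\theta)-\mathcal R(\theta^*)\le(1+\|u\|)Z+\lambda\|b_{\bar\theta}-u\cdot\psi\|_A^2.$$
Choose the $u$ that attains $\varepsilon_B(\bar\theta)$ and take square roots. By Cauchy–Schwarz,
$$\mathbb E\sqrt{(1+\|u\|)Z}\le\sqrt{\big(1+B\,\mathbb E\|\bar\theta-\theta^*\|\big)\,\mathbb EZ}\le C\sqrt{1+B}\;T^{-1/4}.$$
This proves (b). ∎

### A.7 Proof of Corollary 6

Let $o=(Q_\theta-Q^*,\beta(\zeta_\omega-P_0V^*))$ be the vector of output errors, and regard $F$ as a function of $o$. If $\mathsf K_Q$ and $\mathsf K_\zeta$ are the current tangent kernels, then
$$\dot o=-\operatorname{diag}(\mathsf K_Q,-\kappa\mathsf K_\zeta)\nabla F(o),\qquad\nabla F(0)=0.$$

With the kernels frozen at $\mathsf K^A\oplus\mathsf K^N$ and $\mathsf K^A$, this is (3) for full-rank shared features. Then $|o|=\sqrt{\mathcal E}$ defines a norm on the outputs. Fix a ball in this norm containing all allowed initial outputs. By Lemmas 2(b) and 8, the frozen flow does not increase $|o|$, converges from every point, and is exponentially stable at $0$. By compactness, there is a time $t_1$ such that $|o(t_1)|\le|o(0)|/4$ for all starting points in the ball.

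On bounded sets, $\nabla F$ is Lipschitz and perturbing the kernels changes the velocity by at most $C\epsilon|o|$. For small $\epsilon$, Gronwall's inequality keeps the true trajectory within $|o(0)|/4$ of the frozen one on $[0,t_1]$. Restarting at each multiple of $t_1$ gives
$$|o(t)|\le2\cdot2^{-\lfloor t/t_1\rfloor}|o(0)|$$
for as long as the parameters remain in the ball of radius $R$.

The speed of the parameters is at most $C|o(t)|$, so their total path length is bounded independently of $R$. If $R$ exceeds this bound, they never leave the ball. ∎

### A.8 Proof of Proposition 7

There are two actions and four states. Whatever the action, state 1 leads to state 2 or 3 with equal probability, states 2 and 3 lead to 4, and state 4 leads to 1. Take $\nu_0=d=(\frac13,\frac16,\frac16,\frac13)$, which is valid for every $\gamma$.

Let the expert's log-odds of action 1 against action 0 be $(0,\Lambda,-\Lambda,\Lambda)$, and let $r=\log\pi$. Set the offsets equal to the truth. With $k=12/\beta$, take
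$$\psi=(1,0,0,-k),\qquad\varphi=(0,-1,1,0),\qquad\Delta_0=X\psi,\qquad\Delta_1=N\varphi.$$
The log-odds are an injective affine function of $(X,N)$. So Assumption 3 holds, and $\mathbb EK'$ is coercive and vanishes only at the origin. Up to a constant, $\max_\omega F$ equals
$$\Phi(X,N)=\mathbb EK'+\lambda\,\frac{\langle\psi,b_\theta\rangle_A^2}{\|\psi\|_A^2}.$$
We also have
$$c(2)=\log\frac{1+e^{\Lambda-N}}{1+e^\Lambda},\qquad c(3)=\log\frac{1+e^{N-\Lambda}}{1+e^{-\Lambda}}.$$

At $(X,N)=(0,2\Lambda)$ we get $c=(0,-\Lambda,\Lambda,0)$, so $b_\theta=0$. There $K'(1)=K'(4)=0$ and $K'(2)=K'(3)\le\Lambda$. Hence $\Phi(0,2\Lambda)\le\Lambda/3$.

We claim that $\Phi\ge\Lambda/2$ on the line $N=\Lambda$, provided $\Lambda$ and $\lambda\Lambda$ exceed a constant depending on $\beta$.

*Case $X\le-\beta\Lambda/4$.* Here $p_\theta(1\mid4)\le e^{-2\Lambda}$. Therefore
$$\Phi\ge\tfrac13K'(4)\ge\tfrac13\big(2\Lambda\,\pi(1\mid4)-\log2\big)\ge\Lambda/2.$$

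*Case $X>-\beta\Lambda/4$.* Since $c(2)+c(3)\le\log4-\Lambda$,
$$b_\theta(1)\ge X+\frac{\beta\Lambda}2-\log2\ge\frac{|X|+\beta\Lambda}6.$$
Also $|b_\theta(4)|\le(k+1)|X|$ and $\pi_0(4)\le e^{-\Lambda}$. Therefore $\|\psi\|_A\le1$ and
$$\langle\psi,b_\theta\rangle_A\ge\frac{|X|+\beta\Lambda}{36}-e^{-\Lambda}k(k+1)|X|\ge\frac{\beta\Lambda}{36}.$$
So $\Phi\ge\lambda(\beta\Lambda/36)^2\ge\Lambda/2$, which proves the claim.

By coercivity, $\Phi$ attains its minimum on the half-plane $\{N\ge\Lambda\}$. By the claim, the minimizer lies in the interior, so it is a local minimizer of $\Phi$. It is not global, because $\Phi$ is positive there and zero at the origin. At this point and its optimal critic, $\nabla_\omega F=0$ and $\nabla_\theta F=\nabla\Phi=0$. The pair is thus an equilibrium for every $\kappa$. ∎
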